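# Worst-Case Miscalibration of Neural Networks with Optimal $g$-Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahimi et al. (2020) proved that a classifier becomes calibrated when a map $g$ applied to its logits minimizes the negative log-likelihood (NLL) among all functions. In practice $g$ is a finite dense network, and one might hope that an optimal such network is approximately calibrated, with an error that shrinks as the network grows. We show that this fails as badly as possible. With $n$ classes, any predictor whose NLL is no worse than uniform guessing has calibration error at most $1-1/n$. For each ReLU architecture we construct a distribution on which every optimal network has top-1 error at least $1-1/n-o(1)$. The $o(1)$ term vanishes as the width grows, uniformly in the depth, and is exponentially small in $n$ at the width $3n+2$ used by Rahimi et al. More generally, wide optimal $g$-layers of any fixed depth can reproduce every pattern of miscalibration that matrix scaling can produce.

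## 1 Introduction

This paper concerns post-hoc calibration by additional layers. A trained network $f$ maps an input to logits $Z$. A second network $g$ and the softmax $q$ turn these into scores $p=q(g(Z))$ for $n$ classes. The scores are *calibrated* if $P(Y=y\mid p)=p_y$ for every class $y$.

Building on Bishop (1994), Rahimi et al. (2020) showed that the scores are calibrated whenever $g$ minimizes the NLL over all functions. Their method minimizes it over a few dense layers of width $3n+2$, which they call $g$-layers. The natural improvement of their theorem would cover these layers. It would bound the calibration error of an optimal network, for every distribution, by a quantity that is small for large architectures.

We show that no such improvement exists, even with unlimited calibration data and exact optimization. At every depth, the worst-case error tends to the trivial bound $1-1/n$ as the width grows. This holds already for the difference between accuracy and mean confidence, and hence for the top-1 metrics reported in that paper.

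The reason is geometric. A ReLU network is affine near a point unless a hidden unit switches there. We prove that the zero set of an output can contain pieces of far more hyperplanes than the zero sets of all the hidden units of *any* network of the same architecture. On data concentrated near that set, the best the architecture can do is essentially logistic regression.

## 2 Preliminaries

Let $(Z,Y)$ take values in $\mathbb R^m\times\{1,\dots,n\}$, where $n\ge2$ and usually $m=n$. We write $e_y$ for a one-hot vector, $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Logarithms are natural. We use the standard inequalities
$$
\mathrm{KL}(p\|p')\ge2\,\mathrm{TV}(p,p')^2,\qquad \sum_y\Big(\sqrt{p_y}-\sqrt{p'_y}\Big)^2\le\mathrm{KL}(p\|p')\le\sum_y\frac{(p_y-p'_y)^2}{p'_y}.
$$

**Networks.** The class $\mathcal G(H,D)$ consists of the maps $\mathbb R^m\to\mathbb R^n$ computed by $D\ge1$ dense hidden layers of $H\ge2$ ReLU units each, followed by an affine layer. The weights are unrestricted. With no hidden layer we would have matrix scaling (Guo et al. 2017).

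**Loss.** The loss is $L(g)=-E\log q_Y(g(Z))$. A network $g\in\mathcal G(H,D)$ is *$\gamma$-optimal* if $L(g)\le\inf_{\mathcal G(H,D)}L+\gamma$. Such networks exist for every $\gamma>0$, and they include all global minimizers.

**Calibration error.** Let $\hat y$ be the top class of $p$, with ties broken by a fixed rule, and let $S=p_{\hat y}$. Define
$$
\begin{aligned}
\mathrm{gap}(g)&=P(Y=\hat y)-ES, &\mathrm{KS}(g)&=\sup_\sigma\big|E[(1_{Y=\hat y}-S)1_{S\le\sigma}]\big|,\\
\mathrm{ECE}(g)&=E\big|P(Y=\hat y\mid S)-S\big|, &\mathrm{CE}(g)&=E\,\mathrm{TV}\big(E[e_Y\mid p],\,p\big).
\end{aligned}
$$
Here KS is the top-1 Kolmogorov–Smirnov error (K. Gupta et al. 2021), and CE is the multi-class calibration error. By Jensen's inequality,
$$
|\mathrm{gap}(g)|\le\mathrm{KS}(g)\le\mathrm{ECE}(g)\le\mathrm{CE}(g)\le E(1-p_Y)\le1-e^{-L(g)}. \tag{1}
$$

## 3 Miscalibration

An optimal last layer enforces the score equations of logistic regression.

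**Definition 1.** A *stationary model* of dimension $r\ge1$ on $k$ classes, where $2\le k\le n$, is a triple $(T,Y,p^*)$ as follows. The random vector $T\in\mathbb R^r$ is bounded, and $Y\in\{1,\dots,k\}$. The vector $p^*(t)$ is the softmax of $k$ affine functions of $t$, padded with $n-k$ zeros. Finally,
$$
E[e_Y-p^*(T)]=0,\qquad E\big[(e_Y-p^*(T))\,T^\top\big]=0. \tag{2}
$$

Stationary models can be far from calibrated. Our main theorem forces optimal $g$-layers to imitate them. Put
$$
\gamma(m,H)=\min_{1\le d\le\min(m,H/2)}\ \frac{H}{\lfloor H/d\rfloor^{d}-1},
$$
where $d$ is an integer. This quantity does not involve the depth. It is $O(1/H)$ for $m\ge2$, and $\gamma(n,3n+2)\le(3n+2)/(3^n-1)$.

**Theorem 1.** *Let $(T,Y,p^*)$ be a stationary model of dimension $r$ on $k$ classes. Suppose that either*

*(a) $r=1$ and $\gamma\ge\gamma(m,H)$, or*

*(b) $r<m$ and $\gamma\ge D(5r+5)^{(r+1)D}/H$.*

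*Then there is a bounded $Z\in\mathbb R^m$ with a density, defined jointly with $(T,Y)$, with the following property. For every $\gamma$-optimal $g\in\mathcal G(H,D)$ there is an event $A$ such that*
$$
P(A)\ge1-2\gamma,\qquad E\big[1_A\,\mathrm{KL}\big(p^*(T)\,\|\,q(g(Z))\big)\big]\le4\gamma\log k. \tag{3}
$$

The construction is outlined in Section 4 and the proof is in Appendix A. For wide networks, the theorem shows that optimality guarantees essentially nothing beyond (2).

**Corollary 1.** *Fix $m\ge n$ and $D$. If $Z$ is bounded and $g$ minimizes $L$ over $\mathcal G(H,D)$, then $(p,Y)=(p^*(T),Y)$ for a stationary model of dimension $n-1$. Conversely, for every such model there are tolerances $\gamma_H\to0$ and data distributions, one for each $H$, such that the law of $(p,Y)$ under any choice of $\gamma_H$-optimal networks converges weakly to that of $(p^*(T),Y)$.*

*Proof.* Take $T=(g_y(Z)-g_n(Z))_{y<n}$. Adding $a+BT$ to the output keeps the network in the class, and differentiating the loss at $(a,B)=0$ gives (2). For the converse use case (b), noting that (3) implies
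$$
E\,\mathrm{TV}(p^*(T),p)\le2\gamma+\sqrt{2\gamma\log k}.\qquad\square \tag{4}
$$

**Top-1 calibration.** Case (a) determines the worst-case error, uniformly in the depth.

**Theorem 2.** *Let $\gamma\ge\gamma(m,H)$. For every depth $D$ there is a distribution on which every $\gamma$-optimal $g\in\mathcal G(H,D)$ satisfies*
$$
1-\frac1n-100\,n^2\gamma^{1/3}\ \le\ \mathrm{KS}(g)\ \le\ \mathrm{CE}(g)\ \le\ 1-\frac1n+\frac\gamma n.
$$
*The upper bound holds on all distributions. If $\gamma\le1/2000$, there is also a distribution on which every $\gamma$-optimal network has $\mathrm{KS}(g)\ge0.3$, whatever the value of $n$.*

The following table evaluates the theorem for global minimizers at the widths used by Rahimi et al., with $m=n$ and any depth.

| Classes | Width | Worst-case KS is at least | and at most |
|---|---|---|---|
| 10 | 32 | $0.3$ | $0.9$ |
| 100 | 302 | $0.99-10^{-9}$ | $0.99$ |
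| 1000 | 3002 | $0.999-10^{-149}$ | $0.999$ |

**Narrow networks.** Theorem 2 says nothing when $\gamma(m,H)$ is large. A variant of the argument covers these cases too, with a small constant.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $m\ge1$, $n\ge2$, $H\ge2$ and $D\ge1$, some distribution makes $\mathrm{KS}(g)\ge c$ for every $c$-optimal $g\in\mathcal G(H,D)$.*

Theorems 2 and 3 are proved in Appendix B.

## 4 Finding a Miscalibrated Optimum

In case (a) the distribution is built as follows.

1. Among scalar networks of the given width and depth, take a network $u$ that crosses zero on the largest number of distinct hyperplanes.
2. Choose one of these hyperplanes at random, and a random point $X$ where $u$ crosses zero on it.
3. Move a tiny distance from $X$, proportional to $T$, across the hyperplane. The resulting point, with a little noise, is $Z$.

A multiple of $u$ recovers $T$, so the class can match the loss of $p^*$. Every network in the class is affine around most of the points $X$, and there (2) says that it can only lose by departing from $p^*$.

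We never compute the maximum in step 1. It suffices that an extra layer multiplies this maximum by much more than $H$, and that each hidden unit is the output of a shallower network.

**The base network.** The class is invariant under $Z\mapsto z_0+\lambda Z$ for $\lambda>0$. When $m=n$, we may therefore arrange that the original scores $q(Z)$ are uniformly as close as we like to the law of $Y$, which is a calibrated constant prediction. The optimal $g$-layers then create the large gap themselves.

**Weight decay.** Fix a $\gamma/2$-optimal network. If the weight decay is small enough that its penalty is at most $\gamma/2$, every penalized minimizer is $\gamma$-optimal, and the theorems apply.

**Limitations.** The distributions depend on the architecture and have structure at very small scales. They say nothing about natural data, or about which network gradient descent finds. In particular, they are compatible with the KS errors below 2% measured by Rahimi et al. Also, the bound in case (b), unlike that in case (a), is not uniform in the depth.

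## 5 Related Work

Logistic regression is known to be miscalibrated on some distributions (Kull et al. 2017; Błasiok et al. 2023a). The positive results for richer models take three forms. Liu et al. (2019) bound calibration error by the excess risk over the Bayes predictor. Błasiok et al. (2023a) show that a predictor is smoothly calibrated exactly when Lipschitz post-processing cannot improve its loss much. Closest to this paper, Błasiok et al. (2023b) prove that on each fixed distribution, loss-optimal ReLU networks are approximately multicalibrated at all but a bounded number of sizes. Their accompanying lower bound concerns juntas and multiaccuracy.

These results leave open whether one sufficiently large dense architecture is good for all distributions. Our theorems show that none is, and give the limiting worst-case error exactly. To our knowledge, no such bound was known for networks of arbitrary depth. The impossibility theorem of C. Gupta et al. (2020) has a different cause: it concerns injective calibration maps learned from finite samples, whereas our networks need not be injective and are optimized on the population.

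The folding map and the region count that we use are standard (Montúfar et al. 2014; Telgarsky 2016). Safran (2026) uses point sets that few hyperplanes can cover to separate consecutive depths, and our distributions have a similar covering property. In dimension at least two, the standard upper and lower bounds on the number of regions differ by a factor exponential in the depth. Case (b) pays such a factor. The extremal choice in case (a) avoids it.

## 6 Conclusion

Optimality over all functions cannot be weakened to optimality over a large dense ReLU network, even for approximate top-1 calibration. In the worst case, wide $g$-layers are as miscalibrated as a single affine layer. A useful guarantee for them needs a further ingredient, such as an assumption on the data, substantial regularization, or a data-dependent choice of architecture.

## Appendix A. Proof of Theorem 1

In this appendix all networks have width $H$. A narrower layer can be padded with zero units.

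### A.1 Lemma about hyperplanes

**Lemma 1.** *Let $X$ be a bounded random vector and let $\beta>0$. If $P(X\in\Pi)\le\beta$ for every hyperplane $\Pi$, then there is $\rho>0$ such that $P(\operatorname{dist}(X,\Pi)\le\rho)\le2\beta$ for every $\Pi$.*

*Proof.* Otherwise there are hyperplanes $\Pi_i$ with $P(\operatorname{dist}(X,\Pi_i)\le1/i)>2\beta$. They all meet a fixed bounded set. Along a subsequence, their unit normals and offsets therefore converge to those of a hyperplane $\Pi$, and $\operatorname{dist}(X,\Pi_i)\to\operatorname{dist}(X,\Pi)$ uniformly. Hence $P(\operatorname{dist}(X,\Pi)\le\rho)\ge2\beta$ for all $\rho>0$. This gives $P(X\in\Pi)\ge2\beta$, a contradiction. $\square$

### A.2 Crossing planes

Fix $d\le H/2$, and let $h=\lfloor H/d\rfloor$ and $Q=(0,1)^d$. Let $\varphi:\mathbb R^d\to\mathbb R^d$ apply the sawtooth
$$
x\mapsto h\,x_++2h\sum_{i=1}^{h-1}(-1)^i(x-i/h)_+
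$$
to each coordinate. One hidden layer computes $\varphi$. On each of the $h^d$ open grid subcubes $B$ of $Q$, it agrees with an affine bijection $\varphi_B$ that maps $B$ onto $Q$.

Call a hyperplane $\Pi$ a *crossing plane* of $u:\mathbb R^d\to\mathbb R$ if, on some open ball centered on $\Pi$, the function $u$ agrees with a nonconstant affine function vanishing on $\Pi$. We call this ball a *witness*.

Let $N_j$ be the largest number of crossing planes of a scalar network on $\mathbb R^d$ with $j$ hidden layers. Then $N_0=1$. Also $N_j\le2^{Hj}$, since each activation pattern determines one affine function, so the maximum is attained.

**Lemma 2.** *We have $N_{j+1}\ge h^dN_j$. Moreover, every network on $\mathbb R^d$ with $D$ hidden layers is locally affine outside a union of at most $HN_D/(h^d-1)$ hyperplanes.*

*Proof.* Let $u$ attain $N_j$. Write $o$ for the center of $Q$ and $o_B$ for the center of $B$. Then $\varphi_B(o_B)=o$, and the vectors $\varphi_B(o_{B'})-o$ with $B'\ne B$ are nonzero.

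An invertible affine change of input preserves both the architecture of $u$ and its number of crossing planes. First rotate so that no crossing plane is parallel to any of those finitely many vectors. Then shrink the whole configuration towards $o$ by a factor $t$. For small $t$, the chosen witnesses lie in $Q$ and every crossing plane passes within $O(t)$ of $o$.

For each crossing plane $\Pi$ and each subcube $B$, the hyperplane $\varphi_B^{-1}(\Pi)$ is a crossing plane of $u\circ\varphi$. It passes within $O(t)$ of $o_B$. By the choice of rotation, its distance from every other center $o_{B'}$ stays bounded away from zero as $t\to0$. So for small $t$, different subcubes give different planes. Within one subcube the planes are distinct because $\varphi_B$ is a bijection. Since $u\circ\varphi$ has $j+1$ hidden layers, $N_{j+1}\ge h^dN_j$.

Now take any network with $D$ hidden layers. A pre-activation in layer $j+1$ is a scalar network with $j$ hidden layers. The total number of crossing planes of all pre-activations is thus at most
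$$
H\sum_{j<D}N_j\le HN_D\sum_{i\ge1}h^{-di}=\frac{HN_D}{h^d-1}.
$$
Let $x$ lie on none of them. A pre-activation that is affine near $x$ is then either constant near $x$ or nonzero at $x$. In both cases its ReLU is affine near $x$. By induction on the layers, so is the whole network. $\square$

### A.3 Balls on which networks are affine

**Lemma 3.** *Assume (a), or assume (b) and $H\ge2r+2$. Then there are $d\le m$, a network $u:\mathbb R^d\to\mathbb R^r$ with $D$ hidden layers, a bounded random point $X\in\mathbb R^d$ and a radius $\rho>0$ with the following properties.*

1. *For $|w|<\rho$ we have $u(X+w)=Jw$, where $J=J(X)$ has rank $r$ and takes finitely many values.*
2. *Every network on $\mathbb R^d$ with $D$ hidden layers is locally affine in the open ball $B(X,\rho)$ outside a family of hyperplanes, depending on $X$, whose expected size is at most $2\gamma$. In particular, it is affine on this ball with probability at least $1-2\gamma$.*

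*Proof. Case (a).* Let $d$ attain the minimum defining $\gamma(m,H)$, and let $u$ attain $N_D$. Pick a crossing plane uniformly at random. Let $X$ be uniform on its intersection with the ball concentric with its witness and of half the radius. Property 1 holds for small $\rho$.

The planes are distinct, so every hyperplane contains $X$ with probability at most $1/N_D$. By Lemma 1, for small $\rho$ every hyperplane meets $B(X,\rho)$ with probability at most $2/N_D$. The expected number of hyperplanes from Lemma 2 that meet the ball is then at most $2H/(h^d-1)\le2\gamma$.

*Case (b).* Let $d=r+1$. Fix $v\in\mathbb R^d$ with rationally independent coordinates. Let $\ell:\mathbb R^d\to\mathbb R^r$ be an affine surjection whose zero set is the line $o+\mathbb Rv$. Put $u=\ell\circ\varphi^{D}$, where the power denotes iteration.

There are $\lceil h/2\rceil^d$ subcubes on which $\varphi$ increases in every coordinate. Choose one uniformly, and let $X_0$ be uniform on a short closed segment inside it, through its center and parallel to $v$. Then $\ell(\varphi(X_0))=0$.

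A hyperplane $\Pi$ receives probability only from the segments that it contains. If it contains one, it is parallel to $v$ and so has no rational normal. The centers lying in $\Pi$ are rational points, so their affine span has dimension at most $d-2$. Some $d-2$ coordinates determine the points of this span, so it contains at most $\lceil h/2\rceil^{d-2}$ of the eligible centers. Hence
$$
P(X_0\in\Pi)\le4/h^2.
$$

The map $\varphi^{D-1}$ takes each of $h^{d(D-1)}$ open grid cubes $C$ affinely onto $Q$. Choose $C$ uniformly and independently of $X_0$, and let $X$ be the preimage of $X_0$ in $C$. For small $\rho$, property 1 holds and $B(X,\rho)\subset C$. By Lemma 1, we may also assume that, given $C$, each hyperplane meets the ball with probability at most $8/h^2$.

Now fix a network $g$ with $D$ hidden layers. Run its first $D-1$ layers in parallel with $\varphi^{D-1}$, and subdivide $Q$ layer by layer along the zero sets of the nonconstant pre-activations. At each step every convex cell is cut by at most $2H$ hyperplanes, hence into at most $(2H+1)^d$ pieces. We obtain at most $(2H+1)^{d(D-1)}$ open cells, whose closures cover $Q$.

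Each cell is the intersection of one cube $C$ with at most $H(D-1)$ open half-spaces. Inside the cell, the last hidden layer of $g$ switches on at most $H$ further hyperplanes. Assign all these hyperplanes, at most $DH$ per cell, to $C$. Then $g$ is locally affine in $C$ outside the hyperplanes assigned to $C$. The expected number of them that meet $B(X,\rho)$ is at most
$$
DH\Big(\frac{2H+1}{h}\Big)^{d(D-1)}\frac8{h^2}\ \le\ \frac{32\,d^2D\,(5d)^{d(D-1)}}{H}\ \le\ 2\gamma.
$$
Here we used $h\ge H/(2d)$ and $16d^2\le(5d)^d$. $\square$

### A.4 Negative log-likelihood

*Proof of Theorem 1.* If $\gamma\ge1/2$, take $A$ empty. Otherwise Lemma 3 applies, since (b) then implies $H\ge2r+2$.

Let $V=V(X)$ be a right inverse of $J$, taking finitely many values. Let $\xi$ be uniform on the unit ball of $\mathbb R^d$, and let $U$ be uniform on $[0,1]^{m-d}$. Take $X$, $U$, $\xi$ and $(T,Y)$ independent, and define
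$$
Z=\big(X+\tau(VT+\nu\xi),\ U\big).
$$
Here $\nu\in(0,1]$ is fixed below, and $\tau>0$ is small enough that the first component always lies in $B(X,\rho)$. The vector $Z$ is bounded and has a density.

Consider logits $\theta\in\mathbb R^n$ that are a fixed affine function of $(T,\xi)$. By (2) and independence, $E\langle e_Y-p^*(T),\theta\rangle=0$. Therefore
$$
-E\log q_Y(\theta)=E\Big[\log\sum_ye^{\theta_y}-\langle p^*(T),\theta\rangle\Big]=\Lambda+E\,\mathrm{KL}\big(p^*(T)\|q(\theta)\big), \tag{5}
$$
where $\Lambda\le\log k$ is the expected entropy of $p^*(T)$.

Applied to the first component of $Z$, the network $u/\tau$ returns $T+\nu J\xi$. Feed this into the $k$ affine functions defining $p^*$, and give the other classes a constant logit $-M$. The result lies in $\mathcal G(H,D)$. By (5), applied conditionally on $X$, its loss tends to $\Lambda$ as $\nu\to0$ and $M\to\infty$. Fix $\nu$ so that $\inf_{\mathcal G(H,D)}L\le\Lambda+\gamma/3$.

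Let $g$ be $\gamma$-optimal, and let $A$ be the event that $g(\cdot,U)$ is affine on $B(X,\rho)$. For fixed $U$, this map is a network on $\mathbb R^d$ of the same width and depth. So $P(A)\ge1-2\gamma$ by Lemma 3.

The event $A$ depends only on $(X,U)$. On $A$, identity (5) applies conditionally on $(X,U)$. Outside $A$, the loss is nonnegative. Hence
$$
\Lambda+\tfrac43\gamma\ \ge\ L(g)\ \ge\ P(A)\Lambda+E\big[1_A\,\mathrm{KL}(p^*(T)\|p)\big].
$$
The last expectation is thus at most $\frac43\gamma+2\gamma\log k\le4\gamma\log k$. $\square$

## Appendix B. Top-1 calibration

### B.1 From stationary models to the gap

**Lemma 4.** *Consider a stationary model with $r=1$. Suppose that on an event $F$ of probability at least $1-\alpha$, all entries of $p^*(T)$ are at most $s$, and $\mathrm{KL}(p^*(T)\|p')\ge\lambda>0$ for every $p'$ whose top class is not $Y$. Let $\gamma\ge\gamma(m,H)$ and $K=4\gamma\log k$. On the distribution of Theorem 1, every $\gamma$-optimal network satisfies*
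$$
\mathrm{gap}(g)\ge1-s-2\alpha-4\gamma-K/\lambda-\sqrt{K/2}.
$$

*Proof.* On $A\cap F$ we have
$$
1_{Y=\hat y}-S\ge1-s-1_{Y\ne\hat y}-\mathrm{TV}(p^*(T),p).
$$
The complement has probability at most $\alpha+2\gamma$, and there the left side is at least $-1$. By (3), $P(A\cap F\cap\{Y\ne\hat y\})\le K/\lambda$ and $E[1_A\mathrm{TV}(p^*(T),p)]\le\sqrt{K/2}$. Take expectations. $\square$

### B.2 Proof of Theorem 2

**Upper bound.** The zero network has loss $\log n$. So (1) gives $\mathrm{CE}(g)\le1-e^{-\gamma}/n\le1-1/n+\gamma/n$.

**Lower bound.** Put $b=n^2\gamma^{1/3}$. We may assume $b<1/100$, since otherwise the bound is trivial. Let $\kappa=2b$ and $x_y=y/n$, and take $k=n$ with
$$
p^*_y(t)\propto\exp(x_yt-\kappa x_y^2/2).
$$
At $t_j=\kappa x_j$, this is proportional to $\exp(-\kappa(x_y-x_j)^2/2)$. Consequently $|p^*_y(t_j)-1/n|\le\kappa/n$ for all $y$, and
$$
p^*_j(t_j)\ge1/n,\qquad p^*_y(t_j)\le e^{-\kappa/(2n^2)}p^*_j(t_j)\quad(y\ne j). \tag{6}
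$$

Place mass $1/n$ on each pair $(T,Y)=(t_j,j)$. These pairs contribute
$$
R^0=\frac1n\sum_j\big(e_j-p^*(t_j)\big),\qquad R^1=\frac1n\sum_jt_j\big(e_j-p^*(t_j)\big)
$$
to the two moments in (2). The entries of each vector sum to zero, and $|R^0_y|\le\kappa/n$ and $|R^1_y|\le2\kappa/n$.

To cancel them, place on each pair $(\pm1,y)$ the mass
$$
8\kappa\,p^*_y(\pm1)-\tfrac12\big(R^0_y\pm R^1_y\big).
$$
This is positive, because the logits at $\pm1$ differ by at most $3/2$, so that $p^*_y(\pm1)\ge1/(5n)$. Each of the points $\pm1$ has total mass $8\kappa$ and contributes the residual $-\frac12(R^0\pm R^1)$. Together they contribute $-R^0$ and $-R^1$ to the two moments. Dividing all masses by $1+16\kappa$ gives a stationary model.

Apply Lemma 4 with $F=\{|T|<1\}$, $\alpha=16\kappa$ and $s=(1+\kappa)/n$. If $p'$ has top class $y\ne j$, then $p'_y\ge p'_j$, and the Hellinger bound with (6) gives
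$$
\mathrm{KL}(p^*(t_j)\|p')\ge\frac12\Big(\sqrt{p^*_j(t_j)}-\sqrt{p^*_y(t_j)}\Big)^2\ge\frac{(1-e^{-\kappa/(4n^2)})^2}{2n}\ge\frac{\kappa^2}{50n^5}=:\lambda.
$$
Since $K\le1.5\,n\gamma$, we have $K/\lambda\le75b^3/\kappa^2<19b$. Also $2\alpha=64b$, and each of $\kappa/n$, $4\gamma$ and $\sqrt{K/2}$ is at most $b$. Hence $\mathrm{KS}(g)\ge\mathrm{gap}(g)\ge1-1/n-86b$.

**The bound $0.3$.** Take $k=2$, $p^*_1(t)=1/(1+e^{-t})$, $t_0=\log(3/2)$ and $\alpha=0.001$. Give $T$ a uniformly random sign, independent of its magnitude.

- With probability $1-\alpha$, let $|T|=t_0$, and let $Y=1$ exactly when $T>0$.
- With probability $\alpha$, let $|T|=M$, and let $Y=1$ exactly when $T<0$.

The first equation of (2) holds by symmetry. The second reads $0.4(1-\alpha)t_0=\alpha Mp^*_1(M)$, and we choose $M>0$ to satisfy it.

When $|T|=t_0$, the true class has score $0.6$. Any vector with another top class is at total variation distance at least $0.1$ from $p^*(T)$. So Lemma 4 applies with $s=0.6$ and $\lambda=0.02$. For $\gamma\le1/2000$ it gives
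$$
\mathrm{gap}(g)\ge0.4-0.002-0.002-0.0694-0.0264>0.3.\qquad\square
$$

The second example also shows that the failure is not an artifact of near ties. The moment $E[(1_{Y=1}-p_1)(p_1-\frac12)]$ is Lipschitz in the scores and vanishes under calibration. It exceeds $0.039$ for $p^*$. By (4), it is at least $0.039-O(\sqrt\gamma)$ for every $\gamma$-optimal network.

### B.3 Proof of Theorem 3

Setting the other input coordinates to zero, we may assume $m=1$. Apply Lemma 3(a) with $\gamma=2\ge H/(H-1)$.

Let $B=784$, $a=1/(80B)$ and $c=a^2/B$. Let $T$ be uniform on the points $t_i=1+i/(4B)$, for $1\le i\le4B$. Divide these points into $B$ consecutive blocks of four, with signs $\omega_i=+1,-1,-1,+1$ in each block.

Let $p^*(t)=q(t+\log(n-1),0,\dots,0)$, so that $p^*_1(t)=1/(1+e^{-t})$. On $[1,2]$ we have $p^*_1\ge0.73$ and $p^*_1(1-p^*_1)\ge0.1$. Given $T=t_i$, let the law $\eta$ of $Y$ assign probability $p^*_1(t_i)+a\omega_i$ to class 1 and share the rest equally.

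Take $X$ independent of $(T,Y)$, and put $Z=X+\tau T/J$, with $\tau>0$ small enough that $Z\in B(X,\rho)$. Then $u(Z)/\tau=T$, so a network in the class outputs $p^*(T)$. Every $c$-optimal network therefore has $E\Delta\le c$, where
$$
\Delta=\mathrm{KL}(\eta\|p)-\mathrm{KL}(\eta\|p^*).
$$

Given $X$, call a block *good* if $g$ is affine on the interval spanned by its four inputs. By Lemma 3, the expected fraction of bad blocks is at most $4/B$.

The signs in a block are orthogonal to all affine functions of $t$. So on a good block the average of $\Delta$ equals the average of $\mathrm{KL}(p^*\|p)$, which is at least that of $(p_1-p^*_1)^2$. At every point, good or bad,
$$
\Delta\ge2(\eta_1-p_1)^2-10a^2\ge(p_1-p^*_1)^2-12a^2.
$$
It follows that
$$
E(p_1-p^*_1)^2\le c+48a^2/B=a^2/16. \tag{7}
$$

Let $\psi:[0,1]\to[-1,1]$ be the piecewise linear function that vanishes on $[0,\frac12]$ and at $1$, and interpolates the values $\omega_i$ at the points $p^*_1(t_i)$. Its knots are at least $1/(40B)$ apart, so it is $(1/a)$-Lipschitz. By (7),
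$$
E[(1_{Y=1}-p_1)\psi(p_1)]\ge a-2E|p_1-p^*_1|\ge a/2.
$$

This integrand equals $(1_{Y=\hat y}-S)\psi(S)$ unless a class other than 1 has score above $1/2$. In that case the two differ by at most 1, and $|p_1-p^*_1|\ge0.23$. By (7), this has probability at most $2a^2$. Thus
$$
E[(1_{Y=\hat y}-S)\psi(S)]\ge a/4.
$$
Writing $\psi(S)=-\int_0^1\psi'(\sigma)1_{S\le\sigma}\,d\sigma$ shows that the left side is at most $\mathrm{KS}(g)/a$. Hence $\mathrm{KS}(g)\ge a^2/4\ge c$. $\square$
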